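# Proper Losses for Predictive Partition Matching via Repeated Coreset Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for density-based clustering can be fitted by comparing one simulated coreset partition with one full-data partition in variation of information (VoI). This paired loss always has a deterministic minimizer, so it can reward a coreset for understating uncertainty. We ask how many coreset draws, scored against a single full-data partition, give a loss that is proper over all partition laws and reduces to VoI when the draws coincide. For partitions of $R$ points into at most $K$ blocks, we construct a strictly proper loss that reduces exactly to VoI using $O(\min\{K,\sqrt R\})$ draws. We also determine the best possible approximation. For $2\le m\le c_0\log K$ draws and losses bounded by $B\log K$, with $B$ above an absolute constant, the smallest uniform error has order $\log K/(m\min\{m,\log B\})$. For large $K$, an error of one nat therefore takes $\Theta(\sqrt{\log K})$ draws, or $\Theta(\log K)$ draws if the loss must be $O(\log K)$. The construction does not require negative type. It applies to every finite metric of aspect ratio $\Phi$ using $O(\sqrt\Phi)$ draws, and this order is optimal.

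**Keywords:** coresets; density-based clustering; negative type; partition laws; proper scoring rules; variation of information.

## 1 Introduction

Uncertainty about a clustering is described by a probability law on partitions. Such laws arise from mixture models (Wade and Ghahramani, 2018) and from the level sets of random densities (Buch et al., 2026; Bariletto and Walker, 2026). They are usually available only through simulation, and their realizations are commonly compared using variation of information (VoI; Meilă, 2007).

Flores (2025) constructs coresets intended to preserve a law of this kind. The target is the Wasserstein–VoI distance between the full-data and coreset partition laws. The working criterion is an upper bound, the expected VoI between one draw from each. This criterion is linear in the coreset law, so some point mass always does at least as well as the correct law. Further coreset trajectories are easy to simulate, which suggests using them to correct the criterion.

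The theory of proper scoring rules offers one such correction. Subtracting half the distance between two coreset draws gives a kernel score, which is proper when the distance has negative type (Gneiting and Raftery, 2007; Waghmare and Ziegel, 2025). The generalized kernel scores of Bolin and Wallin (2023) also start from a negative definite kernel. Losses computed from larger ensembles were studied by Ferro (2014). The closest general result is due to Frongillo et al. (2022), who show that a proper loss has an unbiased $m$-draw implementation exactly when it is a polynomial of degree at most $m$ in the forecast. These results do not determine which distances such a loss can assign to deterministic forecasts. To our knowledge, that question has not been studied beyond negative type.

We show that negative type is a restriction on two-draw losses that additional draws remove. For partitions with a bounded number of blocks, a number of draws independent of the size of the reference set recovers VoI exactly. No fixed number works for all block counts. When the number of draws is at most a small multiple of the logarithm of the block count, we find the optimal trade-off between that number, the size of the loss, and its departure from VoI. The lower bound covers every loss that uses one full-data partition and is proper over all laws.

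Section 2 formulates the problem and builds the loss, and Section 3 states the guarantees. Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Background and methodology

### 2.1 Paired partition matching

Let $\mathcal S_{R,K}$ be the set of partitions of $R$ reference points into at most $K$ blocks. Taking $K=R$ allows all partitions. With $H$ denoting the entropy of the block proportions and $x\wedge y$ the common refinement,
$$
\mathrm{VoI}(x,y)=2H(x\wedge y)-H(x)-H(y)\le 2\log K .
$$
Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

A replication in Flores (2025) generates one full-data trajectory and calibrates the bandwidth and threshold on it. Conditional on these settings and on the shared base measure, we have one full-data partition $Y\sim\mu$. We can independently simulate any number of coreset partitions $X_1,X_2,\ldots\sim\nu_T$, where $T$ is the transformation applied to the coreset. Holding the shared quantities fixed, the target and working criteria are
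$$
J_W(T)=W_{\mathrm{VoI}}(\mu,\nu_T),\qquad J_{\mathrm{pair}}(T)=\mathbb E\,\mathrm{VoI}(X_1,Y),
$$
where $W_{\mathrm{VoI}}$ is the 1-Wasserstein distance.

### 2.2 Proper losses from several draws

An *$m$-draw loss* on a finite set $\mathcal S$ is a function $\ell:\mathcal S^m\times\mathcal S\to\mathbb R$ with $\ell(y,\ldots,y;y)=0$. Write $\|\ell\|=\max|\ell|$, and let $\ell(\nu;\mu)$ be its expectation under $\nu^{\otimes m}\otimes\mu$. We identify $x$ with the point mass $\delta_x$. The loss is *proper* if
$$
\Delta_\ell(\nu,\mu)=\ell(\nu;\mu)-\ell(\mu;\mu)\ge0
$$
for all laws $\nu,\mu$ on $\mathcal S$. It is *strictly proper* if equality forces $\nu=\mu$.

The *point cost* of $\ell$ is $d_\ell(x,y)=\ell(x,\ldots,x;y)$, the loss of a deterministic forecast. On a set of partitions, define
$$
\operatorname{err}(\ell)=\max_{x,y}|d_\ell(x,y)-\mathrm{VoI}(x,y)|.
$$
The paired loss has zero error but is not proper. If $d$ has negative type, the kernel score $d(x_1,y)-d(x_1,x_2)/2$ is proper and has point cost $d$.

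### 2.3 Constructing the loss

Fix integers $r\ge1$ and $m\ge4r$. Lemma S1 provides a positive, nonincreasing polynomial $g$ on $[0,1]$, of degree at most $m-2$, such that
$$
1/g\ \text{is concave},\qquad g'(0)=-1,\qquad |g'|\le1,\qquad \gamma:=g(0)\le\frac{808}{mr}. \tag{2.1}
$$
Let $d:\mathcal S^2\to[0,M]$ vanish on the diagonal. Put $\psi_z(y)=\{d(z,y)/M-4\gamma\}_+$ and $b_z=\sum_x\nu(x)\psi_z(x)$, and define
$$
F(\nu)=M\sum_{z\in\mathcal S}\nu(z)^2\{\gamma+g(b_z)\}. \tag{2.2}
$$
We use the associated Bregman loss (Savage, 1971),
$$
\ell(\nu;y)=F(\delta_y)-F(\nu)-DF(\nu)[\delta_y-\nu]. \tag{2.3}
$$
Concavity of $1/g$ makes $F$ convex. The slope of $g$ transmits the prescribed cost, while its height determines the smallest cost that can be represented.

Nonzero values of VoI become very small as $R$ grows, so we apply this construction to random subsets of the reference set. Draw $J\ge2$ with $\Pr(J=j)=1/\{j(j-1)\}$, and let $Z$ be the set of values in $J$ independent uniform draws of a reference point. If $N_Z(x)$ counts the blocks of $x$ that meet $Z$, then
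$$
\mathrm{VoI}(x,y)=\mathbb E\,d_Z(x,y),\qquad d_Z(x,y)=2N_Z(x\wedge y)-N_Z(x)-N_Z(y). \tag{2.4}
$$
This follows from a known series for entropy (Zhang, 2012; Chao et al., 2013). Let $\ell_Z$ be the loss (2.3) on the partitions restricted to $Z$, with cost $d_Z$ and $M=M_Z=2\min\{|Z|,K^2\}$. Our proposed loss is $\ell_{m,r}=\mathbb E_Z\,\ell_Z$.

## 3 Theoretical analysis

We first identify point costs that the construction can represent, then apply it to VoI and prove a matching lower bound. The results refer to the following conditions.

**(A1) Block count.** We have $2\le K\le R$, and losses are defined on $\mathcal S_{R,K}$.

**(A2) Number of draws.** We have $2\le m\le c_0\log K$, where $c_0>0$ is a sufficiently small absolute constant.

**(A3) Selection at fixed resolution.** The shared quantities and a set $\mathcal A$ of $G$ candidate transformations are fixed. Each candidate is scored on $V$ independent replications, each containing one full-data partition and $m$ coreset partitions, all independent.

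### 3.1 Prescribed point costs

**Proposition 1 (General costs).** *Let $\mathcal S$ be finite, let $d:\mathcal S^2\to[0,M]$ vanish on the diagonal, and let $m\ge4r$. Then (2.3) is the expectation of a strictly proper $m$-draw loss satisfying*
$$
d_\ell(x,y)=\max\{d(x,y),4\gamma M\}\quad(x\ne y),\qquad \|\ell\|\le C^rM,\qquad 0\le\ell(\nu;y)\le(1+4\gamma)M .
$$

Suppose the largest and smallest off-diagonal costs have ratio at most $\Phi$. Taking $r=\lfloor m/4\rfloor$ represents $d$ exactly with $O(\sqrt\Phi)$ draws. Neither symmetry nor the triangle inequality is needed.

### 3.2 Recovering variation of information

**Theorem 2 (A proper version of VoI).** *Under (A1), for $m\ge4r$, the loss $\ell=\ell_{m,r}$ is strictly proper and has the following properties.*

1. $\|\ell\|\le C^r\log K$ *and* $\operatorname{err}(\ell)\le C\log K/(mr)$.
2. *If $mr\ge C\min\{K^2,R\}$, then $d_\ell=\mathrm{VoI}$.*
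3. $\Delta_\ell(\nu,\mu)\le C\min\{K^2,R\}\,W_{\mathrm{VoI}}(\mu,\nu)$ *for all $\nu,\mu$.*

Thus $O(\min\{K,\sqrt R\})$ draws recover VoI exactly. With $r=1$, exact recovery takes $O(\min\{K^2,R\})$ draws and the loss is $O(\log K)$. The third property shows that the loss respects the geometry of partitions, since laws that are close in Wasserstein–VoI distance have small divergence.

### 3.3 The optimal number of draws

Let $\varepsilon^\star(m,B)$ be the infimum of $\operatorname{err}(\ell)$ over proper $m$-draw losses with $\|\ell\|\le B\log K$. The value $B=\infty$ imposes no bound.

**Theorem 3 (Optimal trade-off).** *There is an absolute constant $B_0\ge e$ such that, under (A1)–(A2), for every $B\in[B_0,\infty]$,*
$$
\frac{c\log K}{m\min\{m,\log B\}}\le\varepsilon^\star(m,B)\le\frac{C\log K}{m\min\{m,\log B\}} .
$$
*The upper bound holds for every $m\ge2$ and is achieved by a strictly proper loss.*

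For large $K$, an error of one nat therefore takes $\Theta(\sqrt{\log K})$ draws without a bound on the loss, and $\Theta(\log K)$ draws when $B=B_0$. Exact recovery needs more than $c_0\log K$ draws. The case $m=2$ shows that, for large $K$, every kernel of negative type differs from VoI somewhere by a fixed fraction of its diameter. In particular, the usual two-draw correction of the paired loss is then improper.

Flores (2025) gives each low-density reference point its own block. The next result shows that these singletons do not affect the rate. It also shows that Proposition 1 has the correct order.

**Corollary 4 (Singletons and general metrics).**

1. *Let $K\le R$ and assume (A2). On the partitions with at most $K$ non-singleton blocks, the infimum of $\operatorname{err}(\ell)$ over all proper $m$-draw losses has order $\log K/m^2$.*
2. *For every $\Phi\ge2$, some finite metric of aspect ratio at most $\Phi$ is not the point cost of any proper loss with fewer than $c\sqrt\Phi$ draws.*

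### 3.4 Selecting a transformation

The bound on the loss matters because it enters the selection guarantee. The following is the finite-grid argument of Flores (2025), applied to the new loss.

**Proposition 5 (Selection).** *Under (A1) and (A3), let $\widehat T$ minimize the empirical mean of $\ell=\ell_{m,r}$ over $\mathcal A$. With probability at least $1-\delta$,*
$$
\Delta_\ell(\nu_{\widehat T},\mu)\le C\min\{K^2,R\}\min_{T\in\mathcal A}J_W(T)+4\|\ell\|\sqrt{\frac{\log(2G/\delta)}{2V}} .
$$
*If some candidate has $J_W=0$, then $\Pr\{J_W(\widehat T)=0\}\to1$ as $V\to\infty$.*

## 4 Examples

### 4.1 Paired selection can discard an exact coreset

Take $R=2$. Let $p$ and $p_T$ be the probabilities that the two points share a block under $\mu$ and $\nu_T$. Then
$$
J_W(T)=|p-p_T|\log2,\qquad J_{\mathrm{pair}}(T)=\{p+(1-2p)p_T\}\log2 .
$$
Suppose $0<p<1/2$ and the identity is exact, so that $p_I=p$. The paired loss prefers every candidate with $p_T<p$ to the identity. The last conclusion of Proposition 5 therefore fails for paired selection.

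### 4.2 Level sets on the real line

On the line, level-set components are intervals. With singleton labels below the threshold, every block consists of consecutive reference points. Let $w_k>0$ be the second difference of $k\log k$ at $k\ge1$, so that $\sum_{k<n}(n-k)w_k=n\log n$. Common refinements of interval partitions are interval partitions, and hence
$$
\mathrm{VoI}(x,y)=\frac1R\sum_{i<j}w_{j-i}\,\bigl|\mathbf 1\{i\sim_xj\}-\mathbf 1\{i\sim_yj\}\bigr| .
$$
This is an $\ell_1$ metric, so it has negative type and two draws suffice. Geometric restrictions on the partitions can thus avoid the lower bound.

## 5 Discussion

We have shown that repeated coreset draws can make partition matching proper while keeping VoI as the cost of a deterministic forecast. Under (A2), the approximation error is determined up to constants. For exact recovery our bounds do not match: the required number of draws lies between $c\log K$ and $C\min\{K,\sqrt R\}$.

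The lower bound uses propriety over all laws, and we do not claim it for the smaller family generated by a particular predictive model. It also uses the restriction to one full-data partition, which is the standard setting for scoring rules. If two independent full-data partitions are available at the same resolution, put $\chi_z=\sqrt{\mathrm{VoI}(z,\cdot)}$ and consider
$$
\{\chi_{x_1}(x_2)-\chi_{x_1}(y_1)\}\{\chi_{x_1}(x_3)-\chi_{x_1}(y_2)\}.
$$
Its expectation is $\sum_z\nu(z)(\mathbb E_\nu\chi_z-\mathbb E_\mu\chi_z)^2$, which is minimized at $\nu=\mu$ and equals VoI at point masses. This is in the spirit of the ball divergence of Pan et al. (2018).

Our constants are large, and we report no numerical experiments. Sampling $Z$ gives an unbiased estimate of the proposed loss, but adds variance that Proposition 5 does not cover. A differentiable relaxation would also be needed to use the loss for fitting as well as selection.

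## Supplementary Material

We use Markov's inequality in the following form: a polynomial $P$ of degree $j$ on an interval of length $L$ satisfies $|P'|\le j^2(\max P-\min P)/L$ there.

### S1 Proof of Proposition 1

**Lemma S1.** *Let $m\ge4r$ and $k=\lfloor m/(4r)\rfloor$. There is a positive, nonincreasing polynomial $g$ on $[0,1]$ satisfying (2.1), of the form*
$$
g(b)=\frac1k\sum_{j=0}^{3r-1}a_j(1-b)^{jk},\qquad \sum_j|a_j|\le C^r .
$$
*Its degree is at most $m-2$.*

*Proof.* Let $\delta=r^{-2}$, and let $T_r$ be the Chebyshev polynomial. Convexity on $[1,\infty)$ gives $T_r(1+2\delta)\ge1+2\delta r^2=3$. Define
$$
P(b)=\frac{1-T_r(1-2b)/T_r(1+2\delta)}{b+\delta}.
$$
The numerator vanishes at $-\delta$, so $P$ is a polynomial of degree $r-1$. On $[0,1]$ we have $2/3\le(b+\delta)P(b)\le4/3$.

Put $W(b)=\int_b^1P^3$ and $f(b)=10/\delta+\int_b^1W$. Integration gives
$$
W(b)\le\tfrac{32}{27}(b+\delta)^{-2},\qquad W(0)\ge\tfrac19\delta^{-2},\qquad f(0)\le\bigl(10+\tfrac{32}{27}\bigr)\delta^{-1}.
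$$
Since $f'=-W$ and $f''=P^3$,
$$
ff''\ge\tfrac{80}{27}(b+\delta)^{-4}\ge2(f')^2 .
$$
Thus $1/f$ is concave. The polynomial $g_r=f/W(0)$ has degree $3r-1$ and is positive, convex and nonincreasing. It satisfies $g_r'(0)=-1$ and $g_r(0)\le101/r^2$.

Set $g(b)=k^{-1}g_r\{1-(1-b)^k\}$. Then $1/g$ is a nondecreasing concave function of a concave function, so it is concave. The derivative conditions follow from the chain rule. Since $k\ge m/(8r)$, we have $g(0)\le808/(mr)$. The degree satisfies $(3r-1)k+2\le4rk\le m$.

Finally, $g_r(1-u)=\sum_ja_ju^j$ is bounded by $101$ on $[0,1]$. Bernstein's growth inequality bounds it by $C^r$ on the unit circle, and Cauchy's estimates bound its coefficients. ∎

*Proof of Proposition 1.* The function $(a,u)\mapsto a^2/u$ is convex and nonincreasing in $u>0$. Since $1/g$ is concave, $a^2g(b)$ is jointly convex. Hence $F(\nu)-M\gamma\|\nu\|_2^2$ is convex, and
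$$
\Delta_\ell(\nu,\mu)=F(\mu)-F(\nu)-DF(\nu)[\mu-\nu]\ge M\gamma\|\mu-\nu\|_2^2 .
$$
This proves strict propriety.

Writing $\bar g=\gamma+g$ and differentiating (2.2) gives
$$
\frac{\ell(\nu;y)}M=2\gamma-2\nu(y)\bar g(b_y)+\sum_z\nu(z)^2\bigl[\bar g(b_z)-g'(b_z)\{\psi_z(y)-b_z\}\bigr]. \tag{S1}
$$
At $\nu=\delta_x$, this equals $0$ if $y=x$ and $4\gamma+\psi_x(y)$ otherwise, which is the stated point cost. The expression is nonnegative by convexity of $F$. It is at most $1+4\gamma$ because $0\le\bar g\le2\gamma$ and $|g'|\le1$.

Now expand $g$ as in Lemma S1. Apart from a constant, (S1) is a combination of terms
$$
\sum_z\nu(z)^2\prod_i\mathbb E_\nu f_{z,i}\qquad\text{and}\qquad\nu(y)\prod_i\mathbb E_\nu f_{y,i},
$$
with total coefficient mass at most $C^r$. Each product has at most $m-2$ factors, and $|f_{z,i}|\le1$. These terms are the expectations of
$$
\mathbf 1\{x_1=x_2\}\prod_if_{x_1,i}(x_{i+2})\qquad\text{and}\qquad\mathbf 1\{x_1=y\}\prod_if_{y,i}(x_{i+2}).
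$$
Substituting them gives an $m$-draw loss bounded by $C^rM$. ∎

### S2 Proof of Theorem 2

A block of proportion $p$ meets $Z$ with probability
$$
\sum_{j\ge2}\frac{1-(1-p)^j}{j(j-1)}=p-p\log p .
$$
Thus $\mathbb EN_Z(x)=1+H(x)$, which proves (2.4). The cost $d_Z$ is zero when the restrictions to $Z$ agree and lies in $[1,M_Z]$ otherwise. Since $\Pr(J\ge j)=1/(j-1)$ for $j\ge2$,
$$
\mathbb EM_Z\le2\,\mathbb E\min\{J,K^2\}\le4+4\log K .
$$

Each $\ell_Z$ is proper, and $Z$ is the whole reference set with positive probability. Hence $\ell$ is strictly proper. Proposition 1 gives $\|\ell\|\le C^r\mathbb EM_Z$ and $0\le d_\ell-\mathrm{VoI}\le4\gamma\,\mathbb EM_Z$, proving part 1. If $8\gamma\min\{K^2,R\}\le1$, then $d_{\ell_Z}=d_Z$ for every $Z$, proving part 2.

For part 3, $\ell_Z(\nu;y)$ lies in $[0,CM_Z]$ and depends only on the restriction of $y$. Therefore
$$
|\ell_Z(\nu;y)-\ell_Z(\nu;y')|\le CM_Z\,d_Z(y,y').
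$$
After averaging, $\ell(\nu;\cdot)$ is $C\min\{K^2,R\}$-Lipschitz for VoI. By propriety, $\ell(\nu;\nu)\le\ell(\mu;\nu)$, so
$$
\Delta_\ell(\nu,\mu)\le\{\ell(\nu;\mu)-\ell(\nu;\nu)\}+\{\ell(\mu;\nu)-\ell(\mu;\mu)\}.
$$
Apply the Lipschitz bound to each bracket under an optimal coupling. ∎

### S3 Consequences of propriety

In Sections S3–S5, let $\ell$ be a proper $m$-draw loss on $\mathcal S_{R,K}$ with $m\ge2$ and $\|\ell\|\le B\log K$, where $B\ge e$. For the lower bound we may assume $\varepsilon=\operatorname{err}(\ell)\le\log K$. We may also symmetrize $\ell$ in its first $m$ arguments. Extend $\ell$ and $d_\ell$ multilinearly to signed measures, and put
$$
D=3\log K,\qquad Q=22\,m\min\{m,\log B\}.
$$

**Lemma S2.**

(a) *For all $\nu$ and $y$, we have $0\le\ell(\nu;y)\le3m^2D$ and*
$$
|\ell(\nu;y)-d_\ell(\nu,y)|\le\sqrt{2QD\,d_\ell(\nu,\nu)}+\tfrac14Q\,d_\ell(\nu,\nu).
$$

(b) *For fixed $x_2,\ldots,x_m$, there are real functions $f_1,f_2$ and Hilbert-space-valued functions $U_1,U_2$ such that*
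$$
\ell(x,x_2,\ldots,x_m;y)=f_1(x)+f_2(y)+\langle U_1(x),U_2(y)\rangle,\qquad \max\|U_1\|\,\max\|U_2\|\le e^{Cm}D .
$$

*Proof.* Propriety gives $\ell(\nu;y)\ge\ell(\delta_y;y)=0$. The function $\Gamma(\nu)=\ell(\nu;\nu)=\min_{\nu'}\ell(\nu';\nu)$ is concave and takes values in $[0,D]$.

For every signed measure $v$ of total mass zero, first-order optimality gives $\ell(v,\nu,\ldots,\nu;\nu)=0$. This holds in the interior of the simplex and extends by continuity. Consequently, the derivative of $\Gamma$ at $\nu$ in direction $v$ is $\ell(\nu;v)$. Its negative Hessian,
$$
\mathcal H_\nu(v,v')=-m\,\ell(v,\nu,\ldots,\nu;v'),
$$
is symmetric and positive semidefinite on measures of total mass zero.

*Curvature.* Fix $\nu$ and $y$. Let $p(t)=\ell((1-t)\nu+t\delta_y;\delta_y-\nu)$, the derivative of $\Gamma$ along the segment from $\nu$ to $\delta_y$. It is nonincreasing, with $p(0)\le\ell(\nu;y)$ and $p(1)\ge-D$. Thus $|p|\le A:=\ell(\nu;y)+D$ on $[0,1]$. We claim that
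$$
\mathcal H_\nu(\delta_y-\nu,\delta_y-\nu)=|p'(0)|\le QA . \tag{S2}
$$
Markov's inequality gives $|p'(0)|\le2m^2A$. Applied to $\Gamma$ on the segment, it also gives $|p|\le(m+1)^2D$. Hence $\ell(\nu;y)=p(0)+\Gamma(\nu)\le3m^2D$ and $|p'(0)|\le8m^4D$.

For finite $B$, we use a standard argument for polynomials with bounded coefficients (compare Borwein et al., 1999; Servedio et al., 2012). Multilinearity gives $|p(z)|\le BA(|z|+|1-z|)^m$ for complex $z$. The entire function $f(\omega)=p(\sin^2(\omega/2))/A$ therefore satisfies
$$
|f|\le1\ \text{on }\mathbb R,\qquad |f(\omega)|\le B\cosh^m(\operatorname{Im}\omega).
$$
In particular, $|f|\le B^2$ on the strip $|\operatorname{Im}\omega|\le\sqrt{2\log B/m}$. The three-lines theorem gives $|f(\omega)|\le e^{N|\operatorname{Im}\omega|}$ on this strip, with $N=\sqrt{2m\log B}$. The circle $|\omega|=1/N$ lies in the strip, so Cauchy's estimate gives $|f''(0)|\le2eN^2$. Since $f''(0)=p'(0)/(2A)$, we obtain $|p'(0)|\le22\,mA\log B$. This proves (S2).

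*Part (a).* Fix $x$, and put $v=\nu-\delta_x$ and $\nu_t=\delta_x+tv$. First-order optimality gives
$$
\frac{d}{dt}\ell(\nu_t;y)=-\mathcal H_{\nu_t}(v,\delta_y-\nu_t).
$$
By Cauchy–Schwarz and (S2), the derivative of $\sqrt{\ell(\nu_t;y)+D}$ has absolute value at most $\frac12\sqrt{Q\mathcal H_{\nu_t}(v,v)}$. Hence
$$
e_x:=\Bigl|\sqrt{\ell(\nu;y)+D}-\sqrt{d_\ell(x,y)+D}\Bigr|
$$
satisfies
$$
e_x^2\le\frac Q4\int_0^1\mathcal H_{\nu_t}(v,v)\,dt=\frac Q4\{\ell(\delta_x;v)-\ell(\nu;v)\}.
$$
Averaging over $x\sim\nu$ gives $\mathbb Ee_x^2\le Qd_\ell(\nu,\nu)/4$. The claim follows from $|\ell(\nu;y)-d_\ell(x,y)|\le2\sqrt{2D}\,e_x+e_x^2$.

*Part (b).* Up to a function of $x$ and a function of $y$, the kernel $\ell(x,\nu,\ldots,\nu;y)$ equals $-m^{-1}\mathcal H_\nu(\delta_x-\nu,\delta_y-\nu)$. Since $\mathcal H_\nu$ is positive semidefinite, this is an inner product of vectors with squared norms at most $8m^3D$.

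For nonempty $I\subseteq\{2,\ldots,m\}$, let $\nu_I=|I|^{-1}\sum_{i\in I}\delta_{x_i}$. Polarization gives
$$
\ell(x,x_2,\ldots,x_m;y)=\sum_I\frac{(-1)^{m-1-|I|}|I|^{m-1}}{(m-1)!}\,\ell(x,\nu_I,\ldots,\nu_I;y).
$$
The coefficients have total absolute value at most $(2e)^{m-1}$. A weighted direct sum of the factorizations completes the proof. ∎

### S4 A family of contingency tables

We now build two ensembles of tables whose expected VoI differs by order $\log K$, but on which the expected loss is nearly the same.

Assume (A2), and set
$$
q=\lfloor\sqrt K\rfloor-1,\qquad\sigma=q^{-1/4},\qquad\theta=q^{-3/2},\qquad\bar t=q^{-2}/8 .
$$
Choose $c_0$ so small that each of the finitely many factors $e^{O(m)}$ below is at most $q^{1/8}$. Since $m\ge2$, we may also take $q$ larger than any required absolute constant.

Call an array $\mathbf t\in[0,\theta]^{q\times q}$ *feasible* if all its row sums $t_{a\cdot}$ and column sums $t_{\cdot b}$ are at most $1/(4q)$. Given such an array, independently assign each reference point a class and a $Y$-label with the following probabilities, where $1\le a,b\le q$.

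| Class | $Y$-label | Probability |
|---|---|---|
| $a$ | $b$ | $t_{ab}$ |
| $a$ | $0$ | $1/(3q)-t_{a\cdot}$ |
| $0$ | $b$ | $1/(3q)-t_{\cdot b}$ |
| $0$ | $0$ | $1/3-\sigma+t_{\cdot\cdot}$ |
| $\tilde a$ | $0$ | $\sigma/q$ |

The $Y$-labels define a partition $Y$. Given the classes, let $\nu$ be the law of the following partition. Points in class $a\in\{0,\ldots,q\}$ receive label $a$, and points in class $\tilde a$ receive label $a$ or $0$ by independent fair coins. Draw $X_1,\ldots,X_m$ conditionally independently from $\nu$, and define
$$
\Psi(\mathbf t)=\mathbb E\,\ell(X_1,\ldots,X_m;Y)=\mathbb E\,\ell(\nu;Y).
$$
Set $\Psi=0$ on infeasible arrays.

The next lemma shows that $\Psi$ is nearly polynomial in each entry. Its first step uses the correlation expansion of Witsenhausen (1975). Deducing low-degree approximation from a bounded factorization is in the spirit of Razborov (2003).

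**Lemma S3.** *Fix $(a,b)$ and all entries other than $t_{ab}$. Suppose all row and column sums are at most $1/(5q)$ when $t_{ab}=0$. Then, as a function of $t_{ab}\in[0,\theta]$, $\Psi$ is uniformly within $e^{Cm}Dq^{-3}$ of a polynomial of degree at most $23m$.*

*Proof.* All arrays in question are feasible because $\theta\le1/(20q)$. Let $\pi^0$ be the joint law of the $m+1$ labels of one point when $t_{ab}=0$. For $0\le l\le m$, let $u_l$ consist of $l$ copies of $a$ followed by $m-l$ zeros. Put
$$
w=2^{-m}\sigma/q,\qquad t_0=2^m\theta,\qquad\text{so that}\qquad t_0/w=4^mq^{-1/4}\le1 .
$$
Class $\tilde a$ ensures that $\pi^0(u_l,0)\ge w$ for every $l$. Class $0$ ensures that $\pi^0(u_0,b)\ge t_0$.

For $t_0\ge t_1\ge\cdots\ge t_m\ge t_{m+1}=0$, define
$$
\pi=\pi^0+\sum_{l=1}^mt_l\,(\delta_{u_l}-\delta_{u_{l-1}})\otimes(\delta_b-\delta_0).
$$
With $s_l=t_l-t_{l+1}$, this can be rewritten as
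$$
\pi=\pi'+\sum_{l=0}^m\bigl\{s_l\,\delta_{(u_l,b)}+(w-s_l)\,\delta_{(u_l,0)}\bigr\}, \tag{S3}
$$
where $\pi'$ is nonnegative and does not depend on $t_1,\ldots,t_m$. Thus $\pi$ is a probability law. Let $\phi(t_1,\ldots,t_m)$ be the expected loss when the points receive their labels independently from $\pi$. By telescoping, $\phi(t,\ldots,t)$ is the value of $\Psi$ at $t_{ab}=t$.

*One variable at a time.* Vary only $t_l$, over $[t_{l+1},t_{l-1}]$, and assume this interval is not a single point. Call a reference point *active* if it is drawn from term $l-1$ or term $l$ of the sum in (S3). Condition on the active set and on all labels of the other points. The law of this information does not depend on $t_l$. It determines every $X_j$ with $j\ne l$, because $u_{l-1}$ and $u_l$ differ only in coordinate $l$.

At an active point, the $X_l$-label is uniform on $\{0,a\}$. The $Y$-label equals $b$ with probability $\beta=(s_{l-1}+s_l)/(2w)\le1/2$ and is zero otherwise. Neither marginal depends on $t_l$. The correlation between the two indicators is
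$$
\varrho=\frac{s_l-s_{l-1}}{2w\sqrt{\beta(1-\beta)}},
$$
which is affine in $t_l$ and satisfies $|\varrho|\le\sqrt{t_0/w}$.

Apply Lemma S2(b) in argument $l$. Expand $U_1$ and $U_2$ in the orthonormal bases formed by products of the standardized indicators. Up to terms independent of $t_l$, the conditional expected loss is
$$
\sum_I\varrho^{|I|}\langle\widehat U_1(I),\widehat U_2(I)\rangle ,
$$
where $I$ ranges over subsets of the active points. By Parseval's identity and Cauchy–Schwarz, the coefficients have total absolute value at most $e^{Cm}D$. Discard the terms with $|I|\ge24$ and average over the conditioning. This shows that, in each variable separately, $\phi$ is within
$$
\zeta=e^{Cm}D\,(t_0/w)^{12}\le e^{C'm}Dq^{-3}
$$
of a polynomial of degree at most $23$.

*All variables together.* Choose $24$ equally spaced nodes $z_{l,i}$ in $I_l=[2^{-l}t_0,2^{1-l}t_0]$, with Lagrange basis $L_{l,i}$. Since $\theta\le2^{-l}t_0$, scaling gives $\sum_i|L_{l,i}(t)|\le C_1$ on $[0,\theta]$, for an absolute constant $C_1$.

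Let $t\in[0,\theta]$, and suppose $t_j\in I_j$ for $j<l$ and $t_j=t$ for $l<j\le m$. The admissible interval for $t_l$ contains both $t$ and $I_l$. Hence
$$
\Bigl|\phi(t_1,\ldots,t_{l-1},t,t,\ldots,t)-\sum_iL_{l,i}(t)\,\phi(t_1,\ldots,t_{l-1},z_{l,i},t,\ldots,t)\Bigr|\le(1+C_1)\zeta .
$$
Apply this successively for $l=1,\ldots,m$. It approximates $\phi(t,\ldots,t)$, within $m(1+C_1)^m\zeta$, by
$$
\sum_{i_1,\ldots,i_m}\phi(z_{1,i_1},\ldots,z_{m,i_m})\prod_{l=1}^mL_{l,i_l}(t).
$$
This polynomial has degree at most $23m$. ∎

The following moment-matching construction, including the reweighting step, follows Wu and Yang (2016).

**Lemma S4.** *There are laws $\lambda_0,\lambda_1$ on $[0,\theta]$, both with mean $\bar t$, whose moments agree through order $23m$ and which satisfy*
$$
\int t\log t\;d(\lambda_1-\lambda_0)\ge\bar t\,\bigl(\tfrac14\log q-1\bigr).
$$

*Proof.* Let $P$ be a best uniform approximation of $\log t$ on $[\bar t,\theta]$ of degree at most $23m$, and let $E$ be its error. Since $\theta/\bar t=8\sqrt q$, the oscillation of $P$ is at most $2\log(8\sqrt q)$. Markov's inequality gives
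$$
|P(q^{1/4}\bar t)-P(\bar t)|\le Cm^2q^{-1/4}\log q\le1 .
$$
Thus $2E\ge\frac14\log q-1$.

By Hahn–Banach duality, some signed measure on $[\bar t,\theta]$ of total variation $2$ annihilates all polynomials of degree at most $23m$ and integrates $\log t$ to $2E$. Its positive and negative parts are probability laws $\tilde\lambda_1$ and $\tilde\lambda_0$. Define $\lambda_i(dt)=(\bar t/t)\tilde\lambda_i(dt)$ on $[\bar t,\theta]$, and place the remaining mass at zero. These laws have the required properties. ∎

### S5 Proof of Theorem 3

*Upper bound.* Let $C_2\ge e$ be a constant for which Theorem 2 gives $\|\ell_{m,r}\|\le C_2^r\log K$, and take $B_0=C_2$. For $m\ge4$, use
$$
r=\bigl\lfloor\min\{m/4,\ \log B/\log C_2\}\bigr\rfloor\ge1 .
$$
For $m\in\{2,3\}$, use the Brier loss $\bigl(\frac12+\frac12\mathbf 1\{x_1=x_2\}-\mathbf 1\{x_1=y\}\bigr)\log K$. It is strictly proper, and both its norm and its error are at most $\log K$.

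*Lower bound.* Let $\mathbb E_i$ denote expectation over arrays with independent entries from $\lambda_i$. We compare the two ensembles in three steps.

**Step 1: the expected losses are close.** Consider any array with independent entries, each drawn from $\lambda_0$ or $\lambda_1$. Every row or column sum has mean $1/(8q)$ and summands bounded by $\theta$. By Chernoff's bound, the probability that some such sum exceeds $1/(5q)$ is at most $2qe^{-c\sqrt q}$.

Change the law of the entries from $\lambda_0$ to $\lambda_1$ one at a time. When the other entries satisfy the hypothesis of Lemma S3, moment matching bounds the change by twice the approximation error. Otherwise we use $0\le\Psi\le3m^2D$. Therefore
$$
|\mathbb E_0\Psi-\mathbb E_1\Psi|\le q^2\bigl(2e^{Cm}Dq^{-3}+6m^2Dq\,e^{-c\sqrt q}\bigr)\le1 . \tag{S4}
$$

**Step 2: the expected distances are far apart.** For feasible $\mathbf t$, let $\mathcal V(\mathbf t)=\mathbb E\,\mathrm{VoI}(X_1,Y)$, and set $\mathcal V=0$ otherwise. On feasible arrays, the marginal laws of $X_1$ and $Y$ do not depend on $\mathbf t$.

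The pair of labels at one point takes at most $(q+1)^2\le R$ values. Its entropy differs from $\mathbb EH(X_1\wedge Y)$ by the expected Kullback–Leibler divergence of the empirical table from the true table. This is at most the expected chi-square divergence, which is at most $1$.

The cell $(a,b)$ has probability $t_{ab}$. The cells $(a,0)$ and $(0,b)$ have probabilities in $[1/(12q),1/q]$, with total $2/3+\sigma/2-2t_{\cdot\cdot}$. The cell $(0,0)$ contributes $O(1)$ to the entropy. Thus, uniformly over feasible arrays,
$$
\mathcal V(\mathbf t)=-2\sum_{a,b}t_{ab}\log t_{ab}-4t_{\cdot\cdot}\log q+\kappa+O(1),
$$
where $\kappa=O(\log q)$ does not depend on $\mathbf t$. The right side is bounded by a fixed power of $q$ on all arrays, so infeasible arrays contribute $O(1)$ to its expectation. The mean of $t_{\cdot\cdot}$ is the same in both ensembles. Lemma S4 now gives
$$
\mathbb E_0\mathcal V-\mathbb E_1\mathcal V\ge\tfrac1{16}\log q-C . \tag{S5}
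$$

**Step 3: the loss must track the distance.** The labels of one point in $X_1$ and $X_2$ differ with probability $\sigma/2$. Conditional entropy is concave in the joint table, so Jensen's and Fano's inequalities give $\mathbb E\,\mathrm{VoI}(X_1,X_2)\le C\sigma\log q$. Hence
$$
\mathbb E\,d_\ell(\nu,\nu)\le\eta:=\varepsilon+C\sigma\log q .
$$
Lemma S2(a) and Jensen's inequality imply, for every array,
$$
|\Psi(\mathbf t)-\mathcal V(\mathbf t)|\le\varepsilon+\sqrt{2QD\eta}+Q\eta/4 .
$$
Combining this with (S4) and (S5),
$$
\tfrac1{16}\log q-C\le2\varepsilon+2\sqrt{2QD\eta}+Q\eta/2 .
$$
We have $\varepsilon\le Q\eta$, $D=3\log K$ and $\log q\ge\frac13\log K$. It follows that $Q\eta\ge c\log K$. Finally, $Q\sigma\log q\le Cq^{-1/4}\log^3q$ is bounded. Thus $\varepsilon\ge c\log K/Q$, as claimed. ∎

### S6 Remaining proofs

*Proof of Corollary 4.* For part 1, the lower bound follows by restricting the loss to $\mathcal S_{R,K}$. For the upper bound, let $A_i$ and $A_i'$ be the blocks of $x$ and $y$ containing point $i$. Then $\mathrm{VoI}=d_1+d_2$, where
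$$
d_1=\frac1R\sum_i\bigl|\log|A_i|-\log|A_i'|\bigr|,\qquad d_2=\frac2R\sum_i\log\frac{\min\{|A_i|,|A_i'|\}}{|A_i\cap A_i'|}.
$$
The first term is an $\ell_1$ pseudometric, so its kernel score is proper and has point cost $d_1$.

A summand of $d_2$ vanishes when $A_i'$ is a singleton. The other summands with $i$ in a given block $A$ total at most
$$
|A|\sum_{A'}p_{A'}\log(1/p_{A'})\le|A|\log(K+1),\qquad p_{A'}=|A\cap A'|/|A|,
$$
where $A'$ ranges over the non-singleton blocks of $y$. Hence $0\le d_2\le2\log(K+1)$. For $m\ge4$, apply Proposition 1 to $d_2$ with $r=\lfloor m/4\rfloor$ and add the kernel score of $d_1$. For $m\in\{2,3\}$, that kernel score alone suffices.

For part 2, choose $K=R$ with $c_0\log K\ge\sqrt\Phi+2$, and take
$$
d(x,y)=\mathrm{VoI}(x,y)+\frac{2\log K}{\Phi-1}\,\mathbf 1\{x\ne y\}.
$$
This metric has aspect ratio at most $\Phi$. A proper loss with point cost $d$ has error $2\log K/(\Phi-1)$, and we may pad it with an unused draw so that $m\ge2$. Either $m>c_0\log K\ge\sqrt\Phi$, or Theorem 3 gives $m\ge c\sqrt\Phi$. ∎

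*Proof of Proposition 5.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $G$ empirical means are within $2\|\ell\|\sqrt{\log(2G/\delta)/(2V)}$ of their expectations. On this event, compare $\widehat T$ with a candidate minimizing $J_W$ and apply part 3 of Theorem 2. For the last assertion, strict propriety gives $\Delta_\ell>0$ for each of the finitely many candidates with $J_W>0$. ∎
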